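# Controllability of Linearized Satellite Attitude Dynamics with Air Drag Panels and One, Two or Three Magnetic Torque Rods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when magnetic torque rods can control the attitude dynamics of a satellite in a circular orbit, linearized about ram pointing and subject to gravity gradient and drag panel torques. For the periodic dipole field model and two or three rods, we give a necessary and sufficient condition for controllability over one orbit, valid for any bounded measurable air density history. It also reveals an exception to an earlier sufficient condition. In the same model, with constant density and an orbit that is neither magnetically equatorial nor polar, one rod in almost any direction suffices for all but two satellites, up to scale. The polar case is classified as well. Finally, we consider a tilted dipole rotating with the Earth, constant density, and any non-equatorial orbit below 1600 km. There, two nonparallel rods always suffice, and one rod suffices exactly when no nonzero unforced motion is a pure rotation about it.

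## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf J=\operatorname{diag}(J_1,J_2,J_3)$ | Inertia matrix |
| $\Gamma$ | Drag panel coefficient |
| $\mathbf q=(\phi,\theta,\psi)$ | Roll, pitch and yaw angles |
| $\mathbf b,\ \mathbf m$ | Magnetic field, control dipole |
| $\mathbf e=(e_1,e_2,e_3),\ \mathcal E$ | Rod axis, span of all rod axes |
| $\hat{\boldsymbol\jmath}=(0,1,0)$ | Pitch axis |
| $i_m,\ i_o$ | Magnetic and geographic inclinations |
| $\varepsilon,\ \nu$ | Dipole tilt, ratio of Earth rate to orbital rate |
| $\mathrm i$ | Imaginary unit |

## II. Introduction

This paper considers the controllability of a magnetically actuated satellite that must point one face along its velocity vector. Sutherland, Kolmanovsky and Girard [1] derived a linear time-varying model of such a satellite, a 2U cubesat with three torque rods and four drag panels. Their Theorem 1 asserts controllability over one orbit if the orbit is not magnetically equatorial and

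$$
J_2\ne J_3,\qquad J_3\big(6(J_3-J_1)+2\Gamma\big)\ne J_2(J_1-J_2+J_3-2\Gamma). \tag{1}
$$

The theorem assumes three rods, constant air density, and a field that repeats every orbit. Our purpose is to replace (1) by the exact condition and to relax each of these three assumptions.

Theorem 1 below gives the exact condition for two or three rods and time-varying density. It shows that neither inequality in (1) is necessary, and that together they are not quite sufficient. Theorem 2 treats a single rod at constant density. Theorem 3 adds the Earth's rotation, again at constant density. For non-equatorial orbits below 1600 km, it shows that the only uncontrollable configurations are those that would be uncontrollable in every magnetic field.

The proof in [1] follows Yang [2], who obtained sufficient conditions without panels from one minor of the controllability matrix at one instant. Morozov and Kalenova studied controllability in the periodic field, without [3] and with [4] aerodynamic torque, by reduction to a time-invariant system. The case of Theorem 1 with three rods and constant $\Gamma$ overlaps with their setting. For nonlinear models, Bhat [5] proved controllability with three rods in a time-varying field, and Yevgenieva, Zuyev and Kalosha [6] proved local controllability in an equatorial orbit under conditions on the inertia. Kondo et al. [7] considered a single rod, but only for the angular velocity equations, and checked their rank condition numerically. We know of no earlier exact criterion for the six-state linear model with one rod, with variable density, or with the Earth's rotation.

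Our approach starts from the classical duality between controllability and observability [9], [10]. We search for an unforced motion on which the rods can do no work. At constant density this gives a modal test in the spirit of Hautus [11], which we analyze by the standard device of comparing extreme exponents.

Section III sets out the model. Sections IV and V state the results for the periodic and rotating fields, Section VI applies them to the cubesat of [1], and Section VII concludes. The proofs are in the appendices.

## III. Equations of Motion

### A. Linearized Dynamics

Time is scaled so that the orbital rate is $1$ and the period is $T=2\pi$. With $\omega_k$ denoting deviations from the nominal body rates, the model of [1] is

$$
\begin{aligned}
\dot\phi&=\psi+\omega_1, & J_1\dot\omega_1&=(J_3-J_2)(3\phi+\omega_3)+\tau_1,\\
\dot\theta&=\omega_2, & J_2\dot\omega_2&=\big(3(J_3-J_1)+\Gamma\big)\theta+\tau_2,\\
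\dot\psi&=-\phi+\omega_3, & J_3\dot\omega_3&=\Gamma\psi+(J_2-J_1)\omega_1+\tau_3.
\end{aligned} \tag{2}
$$

The coefficient $\Gamma$ is proportional to the air density and is negative for restoring panels. We allow either sign. Throughout, the $J_k$ are positive and satisfy the strict triangle inequalities, as they do for any body that is not flat.

Eliminating the rates gives

$$
\mathbf J\ddot{\mathbf q}+G\dot{\mathbf q}+K\mathbf q=\boldsymbol\tau,\qquad
G=\begin{bmatrix}0&0&-g\\0&0&0\\g&0&0\end{bmatrix},\qquad K=\operatorname{diag}(k_1,k_2,k_3), \tag{3}
$$

where

$$
g=J_1-J_2+J_3>0,\quad k_1=4(J_2-J_3),\quad k_2=3(J_1-J_3)-\Gamma,\quad k_3=J_2-J_1-\Gamma .
$$

A solution with $\boldsymbol\tau=0$ is called a *free motion*. The model printed in [2] has the opposite sign of $G$; all our statements concern (2).

### B. Magnetic Torque

The control torque is $\boldsymbol\tau=\mathbf m\times\mathbf b(t)$, with $\mathbf m(t)\in\mathcal E$ unconstrained in size. By "$r$ rods" we mean $\dim\mathcal E=r$. Three rods produce every torque perpendicular to $\mathbf b$, as does the transformed input used in [1]. We absorb the field strength into $\mathbf m$.

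The *periodic field* of [8], used in the theorem of [1], is

$$
\mathbf b(t)=(s\cos t,\,-c,\,2s\sin t),\qquad s=\sin i_m,\quad c=\cos i_m. \tag{4}
$$

The *rotating field* is that of a dipole tilted by $\varepsilon$ and turning with the Earth. For this model we write $s=\sin i_o$ and $c=\cos i_o$. In inertial axes that agree with the orbital frame at the ascending node, the Earth's axis is $\mathbf p_0=(s,-c,0)$, and

$$
\mathbf b(t)=M(t)\Big[\cos\varepsilon\;\mathbf p_0+\sin\varepsilon\,\big(\cos(\nu t+\alpha)\,(c,s,0)+\sin(\nu t+\alpha)\,(0,0,1)\big)\Big], \tag{5}
$$

$$
M(t)=\begin{bmatrix}\cos t&0&\sin t\\0&1&0\\2\sin t&0&-2\cos t\end{bmatrix}.
$$

The phase $\alpha$ is arbitrary. Setting $\varepsilon=0$ recovers (4).

### C. Natural Frequencies

Let $\Gamma$ be constant, and put $D(\lambda)=K+\mathrm i\lambda G-\lambda^2\mathbf J$. Then $\mathbf v e^{\mathrm i\lambda t}$ is a free motion exactly when $D(\lambda)\mathbf v=0$. The *natural frequencies* are the complex roots of $\det D$, so there are at most six. They consist of the *pitch frequencies*, for which $J_2\lambda^2=k_2$, and the *roll–yaw frequencies*, for which

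$$
(k_1-J_1\lambda^2)(k_3-J_3\lambda^2)=g^2\lambda^2. \tag{6}
$$

A frequency is *shared* if it is of both kinds. It is *matched* if $D(\lambda)\mathbf w=0$, where $\mathbf w=(1,0,-2\mathrm i)$. A matched mode traces the same ellipse, up to scale, as the roll–yaw part of (4).

A real vector $\mathbf e\neq0$ is a *free axis* if $D(\lambda)\mathbf e=0$ for some $\lambda$. Equivalently, some nonzero free motion is a pure rotation about $\mathbf e$. The pitch axis is always free. For any other direction, eliminating $\lambda^2$ between the first and third rows of $D(\lambda)\mathbf e=0$ leaves one candidate,

$$
\mathrm i\lambda=\frac{(J_3k_1-J_1k_3)\,e_1e_3}{g\,(J_1e_1^2+J_3e_3^2)}, \tag{7}
$$

so a single substitution decides whether $\mathbf e$ is free.

## IV. Control Analysis for the Periodic Field

### A. Two or Three Rods

**Theorem 1:** Consider (2) with the field (4), two or three rods, and a bounded measurable function $\Gamma(t)$. The system is controllable on $[0,T]$ if and only if none of the following holds:

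1) $s=0$.

2) $c=0$ and $\mathcal E$ is the plane perpendicular to the pitch axis.

3) $J_1=2(J_2-J_3)$, $\ \Gamma(t)=-\tfrac34J_1$ almost everywhere on the interval, and $c\,(4J_3-5J_1)=0$.

If $c\ne0$, or if $\Gamma$ is constant, the same criterion holds on every interval of positive length.

The proof is in Appendix B. Note that when $sc\neq0$, the only uncontrollable satellite, up to scale, is

$$
(J_1,J_2,J_3,\Gamma)=(4,7,5,-3). \tag{8}
$$

These values satisfy (1), whose second inequality reads $0\ne56$. However, differentiation along (2) gives

$$
\frac{d}{dt}\Big[s(4\omega_1-8\psi)\cos t+s(10\omega_3-2\phi)\sin t-7c\,\omega_2\Big]=\mathbf b\cdot\boldsymbol\tau=0
$$

for every control. The theorem as stated in [1] must therefore exclude case 3. With that correction, it is contained in Theorem 1.

### B. One Rod

Define a *ladder* to be a progression $\lambda_-,\ \lambda_-+2,\ \dots,\ \lambda_+$ of at least two natural frequencies in which each of $\lambda_+$ and $-\lambda_-$ is matched or shared.

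**Theorem 2:** Consider (2) with the field (4), $s\ne0$, constant $\Gamma$, and one rod along $\mathbf e$. The following hold on every interval of positive length.

1) Let $c\ne0$. If $(J_1,J_2,J_3,\Gamma)$ is proportional to $(4,7,5,-3)$ or to $(1,1,1,0)$, no direction $\mathbf e$ gives controllability. Otherwise, every direction outside a proper algebraic set does.

2) Let $c=0$. The system is controllable if and only if $e_2\ne0$, $\mathbf e$ is not a free axis, and there is no ladder.

3) For any $c$, every direction with $e_2\ne0$ other than the pitch axis gives controllability, provided that

$$
k_1\notin\{J_1,2J_1,3J_1\},\qquad (J_2k_1-J_1k_2)(J_2k_3-J_3k_2)\ne g^2J_2k_2. \tag{9}
$$

The proof is in Appendix C. Thus, for $sc\ne0$, one suitably placed rod gives controllability whenever three rods do, except for a spherical inertia with $\Gamma=0$.

## V. Control Analysis for the Rotating Field

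Case 3 of Theorem 1 and the ladders of Theorem 2 are resonances with a field of a single frequency. The Earth's rotation removes them.

**Theorem 3:** Consider (2) with the field (5) and constant $\Gamma$. Assume that $0<\varepsilon<\pi/2$, that $0<\nu<1$, and that $k\nu$ is not an integer for $k=1,\dots,12$. The following hold on every interval of positive length.

1) If $s\ne0$, one rod gives controllability if and only if it does not lie along a free axis.

2) If $s\ne0$, two or three rods always give controllability.

3) If $s=0$, two or three rods give controllability if and only if $\mathbf b(t)$ is not itself a free motion. In particular, they do so unless $2(J_2-J_3)=(1-c\nu)J_1$ and $\Gamma=3(J_1-J_3)$.

The proof is in Appendix D. The assumptions on $\nu$ hold whenever $0<\nu<1/12$, which includes every circular Earth orbit below 1600 km.

Part 1 is the best possible, because a lone rod along a free axis fails in every magnetic field (Lemma 1). Under its assumptions, (7) has the following consequences:

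- A roll rod alone suffices if and only if $J_2\ne J_3$.
- A yaw rod alone suffices if and only if $\Gamma\ne J_2-J_1$.
- If the unforced system (2) has no real eigenvalue, any rod not along the pitch axis suffices.

Two further properties hold in the controllable cases. First, the Gramian over a window of fixed length depends continuously on the initial phases $(t,\nu t+\alpha)$, which range over a compact torus. It is therefore uniformly positive definite, as time-varying LQR theory requires [10]. Second, in a spherical harmonic field model of any fixed degree, the determinant of the Gramian is a polynomial in the Gauss coefficients. It is nonzero at the dipole, so the given configuration is controllable for all coefficients outside a proper algebraic set.

## VI. Application to the 2U Cubesat

The cubesat of [1] has $\mathbf J=\operatorname{diag}(3654338,\,9060235,\,8813148)$ g·mm², inclination $51.6^\circ$, and period 5570 s. Hence $k_1/J_1\approx0.27$ and $\nu\approx0.065$.

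In the periodic field, Theorem 1 shows that any two of its three rods suffice for every bounded density history. At $\Gamma=0$ we have $k_1,k_3>0>k_2$, so (9) holds. The second condition in (9) is quadratic in $\Gamma$, so part 3 of Theorem 2 applies for all but at most two values of $\Gamma$.

In the rotating field, $J_2\ne J_3$ and $J_2>J_1$. By Theorem 3, the roll rod alone suffices for every constant $\Gamma\le0$, and so does the yaw rod alone.

## VII. Conclusion

The paper gave exact controllability conditions for the linearized ram-pointing dynamics in two main settings: two or three rods in the periodic field with variable density, and any set of rods in the rotating field with constant density and a low non-equatorial orbit. It also determined when one rod can suffice in the periodic field at constant density. The results concern circular orbits and unconstrained dipoles. They do not estimate the dipole needed for a maneuver, which may be large with one rod or near an exceptional case.

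## Appendix A

### Hidden Motions

A free motion is *hidden* on an interval if $\mathbf q\cdot(\mathbf e\times\mathbf b)=0$ there for all $\mathbf e\in\mathcal E$. We allow complex motions and extend the dot and cross products bilinearly. The real and imaginary parts of a hidden motion are hidden.

For constant $\Gamma$, a *modal sum* is a finite sum $\sum\mathbf v_\lambda e^{\mathrm i\lambda t}$ with $D(\lambda)\mathbf v_\lambda=0$. Its frequencies are the $\lambda$ with $\mathbf v_\lambda\ne0$. We order complex numbers by real part and then by imaginary part, and write $\lambda_+$ and $\lambda_-$ for the highest and lowest frequencies.

**Lemma 1:**

(a) For any continuous field, the system is uncontrollable on an interval if and only if a nonzero free motion is hidden there.

(b) Let the field be (4) or (5). Suppose that $\dim\mathcal E=3$, or that $\mathcal E$ is a plane whose normal $\mathbf n$ satisfies $\mathbf n\cdot\mathbf b\not\equiv0$. Then a free motion is hidden if and only if $\mathbf q\times\mathbf b=0$.

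(c) For these fields and constant $\Gamma$, controllability does not depend on the interval. It fails if and only if a nonzero modal sum is hidden.

*Proof.* (a) Let $\mathbf q$ be free and let $\mathbf y$ solve (3) with torque $\boldsymbol\tau$. Since $\mathbf J$ and $K$ are symmetric and $G$ is skew,

$$
\frac d{dt}\big[\mathbf q\cdot\mathbf J\dot{\mathbf y}-\dot{\mathbf q}\cdot\mathbf J\mathbf y+\mathbf q\cdot G\mathbf y\big]=\mathbf q\cdot\boldsymbol\tau .
$$

At the final time, the bracket ranges over all linear functionals of $(\mathbf y,\dot{\mathbf y})$ as $\mathbf q$ ranges over the free motions. Such a functional annihilates the states reachable from zero exactly when $\mathbf q$ is hidden.

(b) The motion is hidden exactly when $\mathbf b\times\mathbf q\perp\mathcal E$. This settles the case of three rods. For a plane it gives $\mathbf b\times\mathbf q=h(t)\mathbf n$, so $h\,(\mathbf n\cdot\mathbf b)=0$. The analytic function $\mathbf n\cdot\mathbf b$ has isolated zeros, and hence $h=0$.

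(c) Free motions are now analytic, so a motion hidden on one interval is hidden on $\mathbb R$. Write it as $\sum_{j=0}^d t^j\mathbf q_j(t)$, where the $\mathbf q_j$ are sums of exponentials and $\mathbf q_d\ne0$. The functions $t^je^{\mathrm i\lambda t}$ are linearly independent. Taking the terms of degree $d$ in (3) and in $\mathbf q\cdot(\mathbf e\times\mathbf b)=0$ shows that $\mathbf q_d$ is a hidden modal sum. ∎

Put $\lambda_*=2(J_2-J_3)/J_1$. The triangle inequalities give $|\lambda_*|<2$.

**Lemma 2:**

(a) Every matched frequency equals $-2$ or $\lambda_*$. Thus two matched frequencies with positive sum both equal $\lambda_*$. Also, $D(\lambda)\bar{\mathbf w}=0$ if and only if $-\lambda$ is matched.

(b) If $\lambda_*>0$ is matched, the roll–yaw frequencies are $\pm\lambda_*$ and $\pm\lambda'$, with $\lambda'$ real and $\lambda'>\lambda_*$.

*Proof.* We have $D(\lambda)\mathbf w=(-P(\lambda),0,2\mathrm iQ(\lambda))$ and $D(\lambda)\bar{\mathbf w}=(-P(-\lambda),0,-2\mathrm iQ(-\lambda))$, where

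$$
P(\lambda)=J_1\lambda^2+2g\lambda-k_1=J_1(\lambda+2)(\lambda-\lambda_*),\qquad Q(\lambda)=J_3\lambda^2+\tfrac12g\lambda-k_3 .
$$

This proves (a). For (b), equation (6) gives $\lambda_*^2\lambda'^2=k_1k_3/(J_1J_3)$. Using $k_1=2J_1\lambda_*$ and $Q(\lambda_*)=0$, we find $\lambda'^2=2\lambda_*+g/J_3>\lambda_*^2$. ∎

The next two lemmas concern complex fields of the form

$$
\boldsymbol\beta=a_+e^{\mathrm i\Omega t}\mathbf w+a_0\hat{\boldsymbol\jmath}+a_-e^{-\mathrm i\Omega t}\bar{\mathbf w},\qquad a_+a_-\ne0,\quad\Omega>0. \tag{10}
$$

For $s\ne0$, the field (4) has this form with $\Omega=1$, $a_\pm=s/2$ and $a_0=-c$.

**Lemma 3:** Let $\Omega=1$ and let $\mathbf e\neq0$ be real and not a free axis. Let $\mathbf q\ne0$ be a modal sum with $\mathbf q\cdot(\mathbf e\times\boldsymbol\beta)=0$.

(a) If $e_2\ne0$, then $\lambda_+\ne\lambda_-$, and each of $\lambda_+$ and $-\lambda_-$ is matched or shared.

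(b) If $e_2=0$ and $a_0\ne0$, then $\theta\not\equiv0$, and every frequency of $\theta$ lies strictly between $\lambda_-$ and $\lambda_+$.

*Proof.* (a) The coefficient at frequency $\lambda_++1$ gives $\mathbf v_{\lambda_+}\cdot(\mathbf e\times\mathbf w)=0$, so $\mathbf v_{\lambda_+}=x\mathbf e+x'\mathbf w$. If $x=0$, then $\lambda_+$ is matched.

If $x\ne0$, the pitch component $xe_2$ is nonzero. The real vector $(e_1,0,e_3)$ is nonzero because the pitch axis is free, so it is not a multiple of $\mathbf w$. Thus the roll–yaw part of $\mathbf v_{\lambda_+}$ is also nonzero. Since $D$ does not couple pitch to roll and yaw, $\lambda_+$ is shared.

The same argument with $\bar{\mathbf w}$ applies to $\lambda_-$. If $\lambda_+=\lambda_-$, the single coefficient lies in $\operatorname{span}(\mathbf e,\mathbf w)\cap\operatorname{span}(\mathbf e,\bar{\mathbf w})=\mathbb C\mathbf e$, which would make $\mathbf e$ a free axis.

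(b) The hypothesis reads

$$
a_0(e_3\phi-e_1\psi)=\theta\,\big[a_+(e_3+2\mathrm ie_1)e^{\mathrm it}+a_-(e_3-2\mathrm ie_1)e^{-\mathrm it}\big]. \tag{11}
$$

If $\theta\equiv0$, then $\mathbf q$ is parallel to $\mathbf e$, which would make $\mathbf e$ a free axis. Let $\mu_+$ and $\mu_-$ be the highest and lowest frequencies of $\theta$. Both coefficients in the bracket are nonzero, so $\mu_++1$ and $\mu_--1$ occur on the right side. They are therefore frequencies of $\mathbf q$. ∎

**Lemma 4:** A modal sum $\mathbf q\neq0$ with $\mathbf q\times\boldsymbol\beta=0$ is a constant multiple of $\boldsymbol\beta$, and in that case $\Omega=\lambda_*$.

*Proof.* The extreme coefficients of $\mathbf q\times\boldsymbol\beta$ give $\mathbf v_{\lambda_+}=x_+\mathbf w$ and $\mathbf v_{\lambda_-}=x_-\bar{\mathbf w}$ with $x_\pm\ne0$. Thus $\lambda_+\ne\lambda_-$, and Lemma 2(a) gives $\lambda_+=-\lambda_-=\lambda_*>0$. By Lemma 2(b), the roll–yaw part of $\mathbf q$ consists of these two terms only. The pitch component of $\mathbf q\times\boldsymbol\beta=0$ is then

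$$
x_+a_-e^{\mathrm i(\lambda_*-\Omega)t}=x_-a_+e^{-\mathrm i(\lambda_*-\Omega)t}.
$$

Hence $\lambda_*=\Omega$ and $x_+/a_+=x_-/a_-$. The difference $\mathbf q-(x_+/a_+)\boldsymbol\beta$ is parallel to both $\hat{\boldsymbol\jmath}$ and $\boldsymbol\beta$, so it vanishes. ∎

## Appendix B

### Proof of Theorem 1

In case 1 every free pitch motion is hidden. In case 2 every free roll–yaw motion is hidden. Assume that neither case holds, so that Lemma 1(b) applies. Since $\mathbf b$ never vanishes, the real hidden motions are the free motions $\mathbf q=f\mathbf b$, where $f$ is real and $\dot f$ is absolutely continuous.

Divide (3) by $J_1$, so that $J_1=1$ and $J_2=1+J_3-g$. Put $\rho=3(2g-1)$ and $a=4J_3+g>0$. The three rows of (3) become

$$
(\ddot f-\rho f)\cos t-2(1+g)\dot f\sin t=0, \tag{12}
$$

$$
c\,\big[J_2\ddot f+(3-3J_3-\Gamma)f\big]=0, \tag{13}
$$

$$
\big[2J_3\ddot f-(3g+2\Gamma)f\big]\sin t+a\dot f\cos t=0. \tag{14}
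$$

Case 3 says that $g=\frac12$, $\Gamma=-\frac34$ and $c(4J_3-5)=0$. Then $f=1$ solves (12)–(14), and the system is uncontrollable. Conversely, suppose that a solution $f\not\equiv0$ exists.

*Non-polar orbit, on any interval.* Let $X=\tan t$. Use (13) to eliminate $\Gamma f$ from (14), and then use (12) to eliminate $\ddot f$. This gives

$$
(1+\sigma X^2)\dot f=\kappa Xf,\qquad \sigma=\frac{4(g^2-1)}a,\quad\kappa=\frac{21g-12g^2-6J_3}a . \tag{15}
$$

Take a subinterval on which $f$, $\cos t$ and $1+\sigma X^2$ do not vanish. There $u=\dot f/f=\kappa X/(1+\sigma X^2)$, and (12) reads $\dot u+u^2=2(1+g)Xu+\rho$. Clearing denominators gives the polynomial identity

$$
\kappa(1-\sigma X^2)(1+X^2)+\kappa^2X^2=2(1+g)\kappa X^2(1+\sigma X^2)+\rho(1+\sigma X^2)^2 .
$$

Its constant term gives $\kappa=\rho$.

Suppose that $\rho\ne0$. The coefficients of $X^2$ and $X^4$ then give

$$
3\sigma=4(g-1),\qquad \sigma(\sigma+3+2g)=0 .
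$$

The first equation makes $\sigma+3+2g=(10g+5)/3$ positive. Hence $\sigma=0$, $g=1$ and $\rho=3$. Now $\kappa=\rho$ reads $9-6J_3=3(4J_3+1)$, so $J_2=J_3=\frac13$. This contradicts $J_1<J_2+J_3$.

Therefore $\rho=\kappa=0$, that is, $g=\frac12$ and $J_3=\frac54$. By (15), $f$ is a nonzero constant on the whole interval. Equation (13) gives $\Gamma=-\frac34$ almost everywhere, which is case 3.

*Polar orbit, on $[0,2\pi]$.* Let $W=|\cos t|^{2+2g}$. Equation (12) becomes $\frac d{dt}(W\dot f)=\rho Wf$. Let $y_k(t)=C_k^{(1+g)}(\sin t)$, where $C_k^{(1+g)}$ is the Gegenbauer polynomial of degree $k$. Its differential equation [12, §4.7] takes the form

$$
\frac d{dt}(W\dot y_k)=-k(k+2+2g)\,Wy_k .
$$

Since $W$ vanishes at $\pi/2$ and $3\pi/2$, integration by parts gives

$$
\big[\rho+k(k+2+2g)\big]\int_{\pi/2}^{3\pi/2}Wfy_k\,dt=0,\qquad k\ge0 .
$$

For $k\ge1$ the bracket is at least $8g>0$. If $\rho\ne0$, then $Wf$ is orthogonal to every polynomial in $\sin t$ on this interval. These polynomials are dense in the continuous functions there, so $f$ vanishes on the interval. Uniqueness for (3) then gives $\mathbf q\equiv0$, a contradiction.

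Thus $\rho=0$ and $g=\frac12$. The function $W\dot f$ is constant on $[0,2\pi]$ and vanishes at $\pi/2$, so $f$ is a nonzero constant. Equation (14) gives $\Gamma=-\frac34$ almost everywhere, which is again case 3.

For constant $\Gamma$, Lemma 1(c) extends the criterion to every interval. ∎

## Appendix C

### Proof of Theorem 2

The field (4) has integer frequencies. A hidden modal sum therefore splits into hidden sums, each with its frequencies in one coset of $\mathbb Z$, and it is enough to consider such sums. We prove the parts in reverse order.

*Part 3.* By (6), the second condition in (9) says that no frequency is shared. A direction with nonzero pitch and roll–yaw parts is then not a free axis. If a nonzero modal sum were hidden, Lemmas 3(a) and 2(a) would give $\lambda_+=-\lambda_-=\lambda_*>0$. Then $k_1/J_1=2\lambda_*$ would be $1$, $2$ or $3$, contrary to (9).

*Part 2.* If $e_2=0$, then $\mathbf e\times\mathbf b$ is parallel to $\hat{\boldsymbol\jmath}$, and the roll–yaw motions are hidden. If $\mathbf e$ is a free axis, a motion $\mathbf e\,e^{\mathrm i\lambda t}$ is hidden. Assume that neither holds.

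Since $c=0$, a mode of frequency $\lambda$ contributes only the frequencies $\lambda\pm1$ to $\mathbf q\cdot(\mathbf e\times\mathbf b)$. A hidden modal sum thus splits into hidden sums whose frequencies form progressions of step $2$. By Lemma 3(a), each progression is a ladder.

Conversely, take a ladder with $N+1$ members, and choose a nonzero $\mathbf v_\lambda\in\ker D(\lambda)$ for each. At the top we can arrange $\mathbf v_{\lambda_+}\cdot(\mathbf e\times\mathbf w)=0$. Indeed, $\mathbf w$ itself serves if $\lambda_+$ is matched, and the kernel has dimension at least two if $\lambda_+$ is shared. Likewise we can arrange $\mathbf v_{\lambda_-}\cdot(\mathbf e\times\bar{\mathbf w})=0$.

The $N+1$ functions $e^{\mathrm i\lambda t}\,\mathbf v_\lambda\cdot(\mathbf e\times\mathbf b)$ now involve only the $N$ frequencies $\lambda_-+1,\ \lambda_-+3,\ \dots,\ \lambda_+-1$. They are linearly dependent, so a nonzero modal sum is hidden.

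*Part 1.* The satellite (8) is uncontrollable by Theorem 1. For $(1,1,1,0)$ we have $D(0)=0$, so every axis is free. Exclude these two cases. The equation $D(\lambda)=0$ forces $\lambda=0$ and $K=0$, which is the second case. The free axes therefore lie in finitely many proper subspaces.

Let $\Sigma$ be a set of natural frequencies in one coset of $\mathbb Z$. Let $Z_\Sigma$ be the set of $\mathbf e\in\mathbb R^3$ for which some nonzero modal sum with frequencies in $\Sigma$ is hidden. Equating coefficients shows that $Z_\Sigma$ is the set on which a matrix with at most six columns, depending linearly on $\mathbf e$, loses column rank. Thus $Z_\Sigma$ is an algebraic cone. There are finitely many $\Sigma$, so it suffices to prove that no $Z_\Sigma$ equals $\mathbb R^3$.

Suppose otherwise, and take a minimal $\Sigma$ with $Z_\Sigma=\mathbb R^3$. Choose $\mathbf e$ with $e_2\ne0$ that is not a free axis and lies in no $Z_{\Sigma'}$ with $\Sigma'\subsetneq\Sigma$. Its hidden sum uses every member of $\Sigma$. By Lemma 3(a), the extreme members $\lambda_\pm$ of $\Sigma$ satisfy

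$$
\lambda_+-\lambda_-\in\{1,2,\dots\},\qquad\text{each of }\lambda_+,\,-\lambda_-\text{ is matched or shared.} \tag{16}
$$

Suppose first that $k_1=k_3=0$. Then $J_2=J_3$, $g=J_1$ and $\lambda_*=0$. The roll–yaw frequencies are $0$ and $\pm\eta$, where $\eta^2=J_1/J_3<2$. The pitch frequencies have square $4(\eta^2-1)$, which is nonzero because $K\ne0$. Only $0$ can be matched, and only $\pm2/\sqrt3$ can be shared. No two of these numbers add up to a positive integer, contradicting (16).

Otherwise the roll–yaw block of $D(\lambda)$ never vanishes, so only finitely many directions with $e_2=0$ are free. Choose one that is not. It lies in $Z_\Sigma$, and Lemma 3(b) gives a pitch frequency $\mu\in\Sigma$ strictly between $\lambda_-$ and $\lambda_+$.

The only pitch frequencies are $\pm\mu$, so the two ends of $\Sigma$ cannot both be shared. Hence $\lambda_+$ or $-\lambda_-$ is matched, and $\Sigma$ is real. Complex conjugation replaces $\Sigma$ by $-\Sigma$, so we may assume that $\lambda_+$ is matched. There are two possibilities:

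- If $-\lambda_-$ is matched, then $\lambda_+=-\lambda_-=\lambda_*$.
- If $-\lambda_-$ is shared, then $\lambda_-=-\mu$. Thus $2\mu$ is a positive integer, and $\lambda_+>0$ equals $\lambda_*$.

In both cases $2\lambda_*$ is an integer and $\lambda_*-|\mu|$ is a positive integer. Since $\lambda_*<2$, the pair $(\lambda_*,|\mu|)$ is $(1,0)$ or $(\frac32,\frac12)$.

For the first pair, $\lambda_*=1$, $Q(1)=0$ and $k_2=0$. These equations give the excluded satellite (8). For the second pair, $\theta$ is a nonzero combination of $e^{\pm\mathrm it/2}$. The right side of (11) then contains one of the frequencies $\mp\frac12$, so $\frac12$ is a roll–yaw frequency. This contradicts Lemma 2(b). ∎

## Appendix D

### Proof of Theorem 3

Let $\mathbf p_\pm=(c,s,\mp\mathrm i)$. The field (5) is $\mathbf b=\mathbf b_{-1}+\mathbf b_0+\mathbf b_1$, where

$$
\mathbf b_0=\cos\varepsilon\;M\mathbf p_0,\qquad \mathbf b_{\pm1}=\tfrac12\sin\varepsilon\;e^{\pm\mathrm i(\nu t+\alpha)}\boldsymbol\beta_\pm,
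$$

$$
\boldsymbol\beta_\pm=M\mathbf p_\pm=\tfrac12(c\mp1)e^{\mathrm it}\mathbf w+s\hat{\boldsymbol\jmath}+\tfrac12(c\pm1)e^{-\mathrm it}\bar{\mathbf w}. \tag{17}
$$

Nonzero multiples of $\mathbf w$, $\bar{\mathbf w}$ and $\hat{\boldsymbol\jmath}$ occur as coefficients of $\mathbf b$ at distinct frequencies. No fixed nonzero vector is therefore perpendicular to $\mathbf b$ at all times, and Lemma 1(b) applies to any two or three rods.

*Part 3.* If $s=0$, then $\mathbf b$ has the form (10) with $\Omega=1-c\nu$ and $a_0\ne0$. By Lemmas 1 and 4, the system is uncontrollable exactly when $\mathbf b$ is a free motion. In that case $\lambda_*=1-c\nu$, and the pitch equation gives $k_2=0$.

From now on let $s\ne0$. Both $\boldsymbol\beta_+$ and $\boldsymbol\beta_-$ then have the form (10), with $\Omega=1$ and $a_0\ne0$. Suppose that a nonzero modal sum $\mathbf q$ is hidden.

*Separation into levels.* Form a graph on the frequencies of $\mathbf q$. Join $\lambda$ to $\lambda'$ when $\lambda-\lambda'=p+k\nu$ for integers $p,k$ with $|p|,|k|\le2$, and give this oriented edge the label $k$. The label is unique by the assumption on $\nu$.

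The frequencies of $\mathbf b_j$ are among $j\nu$ and $j\nu\pm1$. Different connected components thus contribute different frequencies to $\mathbf q\cdot(\mathbf e\times\mathbf b)$, and we may assume that the graph is connected.

A simple cycle has at most six edges. The sum $k$ of its labels satisfies $|k|\le12$ and $k\nu\in\mathbb Z$, so $k=0$. We can therefore assign an integer *level* $\ell(\lambda)$ to each frequency so that every label equals $\ell(\lambda)-\ell(\lambda')$.

Let $\mathbf q_\ell$ be the sum of the modes at level $\ell$. If terms of $\mathbf q_\ell\cdot(\mathbf e\times\mathbf b_j)$ and $\mathbf q_{\ell'}\cdot(\mathbf e\times\mathbf b_{j'})$ have the same frequency, then $\ell+j=\ell'+j'$. Hence $\mathbf q\cdot(\mathbf e\times\mathbf b)=0$ implies

$$
\sum_{j=-1}^{1}\mathbf q_{\ell-j}\cdot(\mathbf e\times\mathbf b_j)=0\qquad\text{for every }\ell. \tag{18}
$$

Let $H$ and $L$ be the highest and lowest occupied levels. Taking $\ell=H+1$ and $\ell=L-1$ gives

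$$
\mathbf q_H\cdot(\mathbf e\times\boldsymbol\beta_+)=0,\qquad\mathbf q_L\cdot(\mathbf e\times\boldsymbol\beta_-)=0. \tag{19}
$$

*Part 2.* Here $\mathbf q\times\mathbf b=0$, so (19) holds for all $\mathbf e\in\mathbb R^3$. By Lemma 4, $\mathbf q_H$ and $\mathbf q_L$ are nonzero constant multiples of $\boldsymbol\beta_+$ and $\boldsymbol\beta_-$. Both contain the frequency $1$, so $H=L$. This is impossible, because $\boldsymbol\beta_+$ and $\boldsymbol\beta_-$ are not proportional.

*Part 1.* A rod along a free axis fails by Lemma 1(a). Let $\mathbf e$ be an axis that is not free, so that $(e_1,e_3)\ne(0,0)$. We first show that at least three levels are occupied.

At each time the vectors $\mathbf b_{-1},\mathbf b_0,\mathbf b_1$ form a basis of $\mathbb C^3$. Write $\mathbf e=\sum_j\xi_j(t)\mathbf b_j(t)$. The $\xi_j$ are analytic, and $\xi_{-1}=\bar\xi_1$ because $\mathbf e$ is real. Put

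$$
\mathbf x=\mathbf q_H\times\mathbf e,\qquad u=\mathbf x\cdot\mathbf b_0,\qquad v=\mathbf x\cdot\mathbf b_{-1}.
$$

Since $\mathbf e$ is not free, $\mathbf x\not\equiv0$. By (19), $\mathbf x\cdot\mathbf b_1=0$, and $\mathbf x\cdot\mathbf e=0$ becomes

$$
\xi_0u+\xi_{-1}v=0. \tag{20}
$$

If $u\equiv0$, then $v\not\equiv0$, so $\xi_{-1}\equiv\xi_1\equiv0$. The constant vector $\mathbf e$ would then always be parallel to $M\mathbf p_0=(s\cos t,-c,2s\sin t)$, which is false. Thus $u\not\equiv0$. Equation (18) with $\ell=H$ now shows that level $H-1$ is occupied.

Suppose that $L=H-1$, and put $\mathbf x'=\mathbf q_L\times\mathbf e$. Equation (18) with $\ell=H,\ H-1,\ H-2$ gives

$$
\mathbf x'\cdot\mathbf b_1=-u,\qquad \mathbf x'\cdot\mathbf b_0=-v,\qquad\mathbf x'\cdot\mathbf b_{-1}=0 .
$$

Hence $\mathbf x'\cdot\mathbf e=0$ becomes $\xi_1u+\xi_0v=0$. Together with (20) and $u\not\equiv0$, this forces $\xi_0^2\equiv\xi_1\xi_{-1}$.

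Now consider

$$
\tilde{\mathbf e}=M^{-1}\mathbf e=\big(e_1\cos t+\tfrac12e_3\sin t,\ \ e_2,\ \ e_1\sin t-\tfrac12e_3\cos t\big).
$$

We have $\mathbf p_\pm\cdot\mathbf p_\pm=\mathbf p_\pm\cdot\mathbf p_0=0$ and $\mathbf p_+\cdot\mathbf p_-=2$. Therefore

$$
\tilde{\mathbf e}\cdot\mathbf p_0=\xi_0\cos\varepsilon,\qquad |\tilde{\mathbf e}|^2=\xi_0^2\cos^2\varepsilon+\xi_1\xi_{-1}\sin^2\varepsilon=\xi_0^2 .
$$

Since $|\tilde{\mathbf e}|$ is constant, so is $\tilde{\mathbf e}\cdot\mathbf p_0$. But $\tilde{\mathbf e}\cdot\mathbf p_0=s(e_1\cos t+\frac12e_3\sin t)-ce_2$ is not constant. We conclude that $L<H-1$, so that $L$, $H-1$ and $H$ are three distinct occupied levels.

It remains to count frequencies. If $e_2=0$, then (19) and Lemma 3(b) show that $\mathbf q_H$ and $\mathbf q_L$ have at least three frequencies each. With level $H-1$ this makes at least seven distinct natural frequencies, which is impossible.

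If $e_2\ne0$, Lemma 3(a) shows that $\mathbf q_H$ and $\mathbf q_L$ each have two distinct extreme frequencies, all of roll–yaw type. These four exhaust the roots of (6). A frequency at level $H-1$ is therefore a pitch frequency that is not shared. Its negative is not shared either, so no frequency is shared. Lemmas 3(a) and 2(a) then show that $\mathbf q_H$ and $\mathbf q_L$ both have highest frequency $\lambda_*$. Each frequency has only one level, so this contradicts $H\ne L$.

No nonzero modal sum is hidden, and the system is controllable by Lemma 1(c). ∎
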